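# Local Imputation with a Rough Variance Function: Optimal Second-Order Rates and the Cost of Linearity

Claude

*Autonomous unpublished manuscript*

## Summary

Kernel imputation, matching and weighting estimate the mean of an incomplete response by a linear combination of the observed responses. This paper determines how closely the mean squared error of these, and of all other estimators, can approach the efficiency bound when the conditional variance is rough. The response is bounded and missing at random, the response probability is bounded away from zero, and the covariate has a density bounded above and below on $[0,1]^d$. The regression, response probability and variance functions have known Hölder smoothness $\alpha$, $\beta$ and $\gamma$, with $\alpha+\beta>d/2$ and $0\le\gamma<\min(\alpha,\beta)$.

The minimax order of the excess mean squared error is found exactly for linear estimators, and up to a power of $\log n$ for arbitrary estimators. The two orders differ by a power of $n$ precisely when $\alpha>\max\{\gamma+d/2,(\beta+\gamma)/2\}$. For one covariate, $\alpha=\beta=2$ and an unrestricted variance function, they are $n^{-5/3}$ and $n^{-16/9}$. A nonlinear correction to local polynomial imputation attains the faster rate up to logarithms.

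*Some key words:* Bandwidth; Deficiency; Heteroscedasticity; Minimax rate; Missing value; Nonparametric imputation; Second-order efficiency.

## 1 Introduction

Many estimators of a mean with responses missing at random are efficient to first order. The choice among them, and the choice of their smoothing parameters, depends on the next term of the mean squared error.

Aerts et al. (2002) calculated this term for local multiple imputation, which builds on the kernel imputation of Cheng (1994). They used one covariate, assumed two derivatives for the regression function, the response probability and the design density, and placed no smoothness condition on the variance function. For a bandwidth $h$, their expansion has terms of order $h^4$, $1/(n^2h)$ and $h^2/n$. Balancing the first two gives $n^{-8/5}$, and the third is then negligible.

How far can this be improved? The squared bias can be reduced by known methods, after which the term $h^2/n$ becomes the obstacle. We show that no estimator linear in the responses can overcome it, whatever kernel or weights are used, and that a nonlinear estimator can.

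Second-order expansions for particular estimators were also given by Ichimura & Linton (2005) and Rothe & Firpo (2019). Second-order bounds over all estimators are known for the partially linear model (Golubev & Härdle, 2000) and for a shift parameter (Dalalyan et al., 2006). For randomised experiments, Sudijono et al. (2026) expand the minimax risk to second order, and Kelley & Wager (2026) find heteroscedasticity terms in the higher-order risk of regression adjustment.

In the present problem, first-order efficiency is attainable when $\alpha+\beta>d/2$ (Robins et al., 2008; Liu et al., 2017), and root-$n$ estimation is impossible when $\alpha+\beta<d/2$ (Robins et al., 2009). The closest work is that of Newey & Robins (2018). They identify the fastest known rate for the remainder in the asymptotically linear expansion, and raise the possibility of a correspondingly fast higher-order mean squared error. To our knowledge, the effect of a rough variance function on the best possible second-order risk has not been determined.

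Under the conditions listed in the Summary, we obtain three conclusions. Linear estimators face a barrier that depends only on $\beta+\gamma$ and $d$, and that is present even when the regression function is constant. If $\beta\ge d/4$, a nonlinear estimator has excess mean squared error of the order of the squared Newey–Robins remainder, up to logarithms. If $\beta<d/4$ and $\alpha$ is large, no estimator achieves this, and a new exponent is optimal.

Section 2 gives the model and the imputation algorithm, and §3 constructs the nonlinear correction. Risk bounds follow in §4 and the minimax theorems in §5. Section 6 discusses their scope. Proofs are in the Appendix.

## 2 Local imputation scheme

Let $Z_i=(X_i,\delta_i,\delta_iY_i)$, $i=1,\ldots,n$, be independent with law $P$, where $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise. A generic point is written $z=(x,\delta,y)$. We assume that $Y$ and $\delta$ are independent given $X$, and we estimate $\theta=E(Y)$. Put
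$$\mu(x)=E(Y\mid X=x),\quad \sigma^2(x)=\mathrm{var}(Y\mid X=x),\quad \pi(x)=E(\delta\mid X=x),\quad w=1/\pi .$$

For $s>0$, let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^d$. It bounds the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constant, of exponent $s+1-\lceil s\rceil$, of the highest ones. Let $\|\cdot\|_0$ be the supremum norm. For fixed $M\ge4$, the class $\mathcal P$ consists of the laws under which $X$ has a density $f$ on $[0,1]^d$ and
$$|Y|\le1,\qquad M^{-1}\le f\le M,\qquad \pi\ge M^{-1},\qquad \|\mu\|_\alpha,\ \|\pi\|_\beta,\ \|\sigma^2\|_\gamma\le M. \tag{1}$$
Throughout,
$$\alpha+\beta>d/2,\qquad 0\le\gamma<\min(\alpha,\beta). \tag{2}$$
The case $\gamma=0$ leaves the variance function unrestricted. The letter $C$ denotes positive constants that do not depend on $n$ or $P$, and $n$ is sufficiently large.

The efficiency bound (Hahn, 1998) is $V(P)=E\{\sigma^2(X)/\pi(X)\}+\mathrm{var}\{\mu(X)\}$. Adapting the terminology of Hodges & Lehmann (1970), we define the deficiency of an estimator as
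$$\mathrm{def}(\hat\theta)=\sup_{P\in\mathcal P}\{n^2E_P(\hat\theta-\theta)^2-nV(P)\}.$$
Let $D_n$ be its infimum over all estimators. Let $D_n^{\rm lin}$ be its infimum over the linear estimators
$$\hat\theta=W_0+\sum_{i=1}^nW_i\delta_iY_i,$$
whose weights may depend on all the $(X_k,\delta_k)$ and on independent random numbers. The relevant exponents are
$$\rho_{\rm lin}=\max\Big\{\frac d{2\alpha+d},\frac{2d}{2\alpha+2\beta+d},\frac d{\beta+\gamma+d}\Big\},\qquad
\rho=\max\Big\{\frac d{2\alpha+d},\frac{2d}{2\alpha+2\beta+d},\rho_*\Big\},$$
where
$$\rho_*=\frac d{2\beta+d}\quad(\beta\ge d/4),\qquad \rho_*=1-\frac{\beta+\gamma}{d+3\gamma-\beta}\quad(\beta<d/4).$$
By (2), $d/(2\beta+d)\le\rho_*<d/(\beta+\gamma+d)$ and $\rho\le\rho_{\rm lin}<1$.

Take a dyadic bandwidth $h$, and put $h_j=2^{-j}h$, $K_j=h_j^{-d}$, $K=K_0$ and $L=\log n$. The cubes of level $j$ are the $K_j$ dyadic cubes of side $h_j$, and those of level 0 are called cells. Let $\mathcal S_j$ be the space of functions that are polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ on each cube of level $j$. It carries the Lebesgue inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

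**Step 1: Imputation step**

Rescale each cell to the unit cube, and let $B(x)$ be an orthonormal basis there of the polynomials of the stated degree. The moments of a finite measure $Q$ in a cell are the numbers $K\int_{\rm cell}T\,dQ$, where $T$ is a monomial in the rescaled $z$. With $G=K\int_{\rm cell}\delta BB^{\rm T}dQ$, define on that cell
$$\mu_Q(x)=B(x)^{\rm T}G^{-1}K\int_{\rm cell}\delta yB\,dQ,\qquad w_Q(x)=B(x)^{\rm T}G^{-1}K\int_{\rm cell}B\,dQ .$$
Imputing $\mu_Q$ for the missing responses gives the functional
$$\Theta(Q)=\int\{\delta y+(1-\delta)\mu_Q(x)\}\,dQ=\int\mu_Q\,dQ .$$
Its derivative in the direction of a unit mass at $z$ is
$$\phi_Q(z)=\mu_Q(x)+\delta w_Q(x)\{y-\mu_Q(x)\}.$$

**Step 2: Bias removal step**

Call $g(z;Q)$ a *local polynomial* if, on every cell, it is the same fixed polynomial in the rescaled $z$, finitely many cell moments and the entries of $G^{-1}$. Call $F$ a *functional of level $j$* if it is a sum of a fixed number of terms
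$$\iint A(x,x')\,g(z;Q)\,\tilde g(z';Q)\,dQ(z)\,dQ(z').$$
Here $g$ and $\tilde g$ are local polynomials, and $A$ is a known kernel with $|A|\le CK_j$ that vanishes unless $x$ and $x'$ share a cube of level $j$. For example, $\Theta$ has level 0.

In such an $F$, replace $G^{-1}$ by $M^{-1}\sum_{0\le l\le L^2}(I-G/M)^l$. The result is a sum of integrals with respect to $Q^{\otimes r}$, with $r\le CL^2$. Replace each integral by the average over $r$-tuples of distinct observations, and call the resulting statistic $\hat F$. This is the device underlying higher-order influence function estimators (Robins et al., 2008; Liu et al., 2017).

**Step 3: Construction of the final estimators**

The first estimator is $\hat\Theta$, which is linear in the responses. The second is
$$\tilde\theta=\hat\Theta-\hat\Psi,$$
where the correction $\hat\Psi$ is defined in the next section.

## 3 Local variance correction

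We first describe the idea informally. The variance of $\hat\Theta$ contains an inner product between $w-w_P$ and the part of $\sigma^2w$ that the local polynomials fail to fit. This inner product can have either sign. A small step towards weighted least squares lowers the variance by enough to offset it. The step must be small to keep the bias under control, and its length must depend on how much heteroscedasticity there is.

Estimating that length creates a new covariance with the leading term, which involves third conditional moments. Correcting for this brings in fourth moments, and so on. We close the sequence after finitely many stages, arranging that the gain at each stage exceeds the loss at the previous one. The use of a weighted chain of inner products between successive derivatives is borrowed from the theory of hypocoercivity (Villani, 2009).

For a local polynomial $g$, let $\partial g(z;Q)$ be the derivative of $g\{z;(1+t\phi_Q)Q\}$ at $t=0$. This is again a local polynomial. Define
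$$g_0=\delta\{y-\mu_Q(x)\},\qquad g_{r+1}=g_r\phi_Q+\partial g_r,$$
and define $s_{jr}(Q)\in\mathcal S_j$ by
$$\langle s_{jr}(Q),e\rangle=\int e(x)g_r(z;Q)\,dQ\qquad(e\in\mathcal S_j). \tag{3}$$
For fixed $j$, the inner product $\Gamma_{rl}=\langle s_{jr},s_{jl}\rangle$ is a functional of level $j$, with $A$ the projection kernel of $\mathcal S_j$. Step 2 therefore supplies an estimator $\hat\Gamma_{rl}$.

Choose $h$ so that $n^\rho\le K<2^dn^\rho$. Let $R=\lceil1/\rho\rceil$ and $L_*=L^{R+1}$. Let $J$ be the smallest $j\ge1$ with $h_j^{\beta+\gamma}\le K/n$, so that $J\le CL$. For each $j=1,\ldots,J$, put
$$\kappa_r=\frac{L_*K^{(r+1)/2}}{nh_j^\beta},\qquad N_0=\kappa_0,\qquad N_r=(\Gamma_{rr}^2+\kappa_r^4)^{1/4}\quad(r\ge1).$$
Fix a smooth function $\chi$ with $\chi(v)=v$ on $[-2,2]$ and $\chi'=0$ outside $[-3,3]$. As a function of the vector $\Gamma=(\Gamma_{r-1,r},\Gamma_{rr})_{1\le r\le R}$, define
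$$\psi_r(\Gamma)=\Big\{2-\Big(\frac{\kappa_{r-1}}{N_{r-1}}\Big)^{1/L}\Big\}\,\chi\Big(\frac{\Gamma_{r-1,r}}{N_{r-1}N_r}\Big).$$
The correction is
$$\hat\Psi=\frac{LL_*K^{1/2}}n\sum_{j=1}^JS_j,\qquad S_j=\sum_{r=1}^R(24L)^r\psi_r(\hat\Gamma).$$
For every sample,
$$|\hat\Psi|\le CL^{2R+3}K^{1/2}/n. \tag{4}$$

## 4 Asymptotic bounds for the mean squared error

Two bounds hold uniformly over $\mathcal P$. In both, $s_{j1}$ is evaluated at $P$. The first applies whenever $K\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, and for every integer $J\ge0$:
$$n^2E(\hat\Theta-\theta)^2-nV\le C\Big\{K+n^2h^{2\alpha+2\beta}+nh^{2\alpha}+nh^{2\beta}+nh_J^{\beta+\gamma}+n\sum_{j=1}^Jh_j^\beta\|s_{j1}\|\Big\}. \tag{5}$$
With $J=0$, the term $nh^{\beta+\gamma}$ is the counterpart of the term $h^2/n$ of Aerts et al. (2002).

The second bound shows that the correction offsets the sum in (5). With the choices made in §3,
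$$n^2\,\mathrm{cov}\Big\{\frac1n\sum_{i=1}^n\phi_P(Z_i),\ \hat\Psi\Big\}\ge Ln\sum_{j=1}^Jh_j^\beta\|s_{j1}\|-CKL^{2R+3}. \tag{6}$$
No smoothness of the design density or of the higher conditional moments is needed.

## 5 Optimal rates and bandwidths

### 5.1 Minimax results

**Theorem 1.** *Under (1) and (2),*
$$C^{-1}n^{\rho_{\rm lin}}\le D_n^{\rm lin}\le Cn^{\rho_{\rm lin}}. \tag{7}$$
*The upper bound is attained by $\hat\Theta$ with $n^{\rho_{\rm lin}}\le K<2^dn^{\rho_{\rm lin}}$.*

**Theorem 2.** *Under (1) and (2), with $R=\lceil 1/\rho\rceil$,*
$$C^{-1}n^{\rho}\le D_n\le Cn^{\rho}(\log n)^{4R+6}. \tag{8}$$
*The upper bound is attained by $\tilde\theta$.*

Comparison of the exponents shows that $\rho<\rho_{\rm lin}$ if and only if
$$\alpha>\max\{\gamma+d/2,\ (\beta+\gamma)/2\}.$$
Otherwise $\hat\Theta$ has the optimal order among all estimators, and the logarithm in (8) can be dropped.

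The lower bounds use only a uniform covariate and a response with three values. Those with exponents $d/(\beta+\gamma+d)$ and $\rho_*$ also use only constant regression functions.

### 5.2 Consequences for local imputation

With tuning parameters chosen without the responses, the linear class contains local resampling with any of the weights of Aerts et al. (2002). It also contains matching on covariates, inverse probability weighting, balancing weights, and doubly robust estimators built from linear smoothers. By Jensen's inequality, the lower bound in (7) extends to any randomised imputation whose conditional mean given the data is linear.

Take $d=1$, $\alpha=\beta=2$ and $\gamma=0$. Apart from the simulation variance due to a finite number of imputations, Aerts et al. obtained an excess mean squared error of order $n^{-8/5}$ at $h\asymp n^{-2/5}$. For bounded responses, the best linear order is $n^{-5/3}$, attained at $h\asymp n^{-1/3}$. The best order overall is $n^{-16/9}$ up to logarithms, attained at $h\asymp n^{-2/9}$.

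The square of the benchmark remainder of Newey & Robins (2018) corresponds to the first four terms in (5). Its exponent is
$$\rho_0=\max\{d/(2\alpha+d),\ d/(2\beta+d),\ 2d/(2\alpha+2\beta+d)\}.$$
We have $\rho=\rho_0$ when $\beta\ge d/4$, and $\rho>\rho_0$ when $\beta<d/4$ and $\alpha$ is large enough. Table 1 gives examples.

*Table 1: Deficiency exponents for an unrestricted variance function, $\gamma=0$.*

| $d$ | $\alpha$ | $\beta$ | remainder benchmark $\rho_0$ | all estimators $\rho$ | linear estimators $\rho_{\rm lin}$ |
|---|---|---|---|---|---|
| 1 | 2 | 2 | 2/9 | 2/9 | 1/3 |
| 2 | 2 | 2 | 2/5 | 2/5 | 1/2 |
| 3 | 2 | 2 | 6/11 | 6/11 | 3/5 |
| 4 | 2 | 2 | 2/3 | 2/3 | 2/3 |
| 6 | 6 | 1 | 3/4 | 4/5 | 6/7 |

## 6 Discussion

Linear estimators have strong optimality properties when the conditional variances are known (Armstrong & Kolesár, 2021). The gap found here arises because the variances are unknown, and information about them is carried by the responses. Estimated variance weights are classical in parametric regression (Carroll, 1982), where they bring a first-order gain. Here they leave the first-order risk unchanged and alter the order of the next term.

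The estimator $\tilde\theta$ serves to establish the rate and is not proposed for routine use. It requires $M$ and the smoothness indices, and the power of the logarithm in (8) is large. Whether a logarithm is necessary when $\rho<\rho_{\rm lin}$ remains open. Unbounded responses and the case $\gamma\ge\min(\alpha,\beta)$ are not covered.

## Appendix

### Proofs

Put $\phi=\phi_P-\Theta(P)$. This function is bounded, and has mean zero by the normal equations. Let $\nu=\phi P$, and let $1_z$ be the unit mass at $z$. For a functional $F$, write $F'(z)$ and $\dot F$ for its derivatives at $P$ in the directions $1_z$ and $\nu$, and $\dot F'(z)$ for the mixed second derivative. Let $E_1$ denote integration over $Z_1$ with the other observations fixed.

**Lemma.** *Let $F$ have level $j$, with $K\le n^{1-\epsilon}$ and $K_j\le n^C$, and put $\zeta=K_j^{1/2}/n$. Then*
$$\hat F=F(P)+\frac1n\sum_{i=1}^n\{F'(Z_i)-EF'(Z)\}+U_0+U,$$
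*where $|U_0|\le n^{-3}$ and $U$ is orthogonal to every square-integrable function of a single observation. Moreover,*
$$EU^2\le C\zeta^2,\qquad E(U-E_1U)^2\le C\zeta^2/n,$$
$$E\big[nE_1\{\phi(Z_1)\hat F\}-\dot F\big]^2\le C\{E\dot F'(Z)^2/n+\zeta^2\}.$$

*Proof.* At $P$, the eigenvalues of $G$ lie in $[M^{-2},M]$. On a complex polydisc of fixed radius about the cell moments of $P$, the series in Step 2 is therefore bounded and within $C\exp(-L^2/C)$ of $G^{-1}$. By Cauchy's inequalities, the truncation changes $F(P)$, $F'$, $\dot F$ and $\dot F'$ by less than any power of $n^{-1}$. This accounts for $U_0$, and we may take $F$ to be the truncated functional.

Write $(n)_r=n(n-1)\cdots(n-r+1)$. The $r$th term of the Hoeffding decomposition of $\hat F$ is
$$\hat F_r=\frac1{r!\,(n)_r}\sum F^{(r)}(P)[1_{Z_{i_1}}-P,\ldots,1_{Z_{i_r}}-P],$$
where the sum is over ordered tuples of distinct indices. Centring is an orthogonal projection, so
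$$E\hat F_r^2\le\frac{E\{F^{(r)}(P)[1_{Z_1},\ldots,1_{Z_r}]\}^2}{r!\,(n)_r}.$$

Each cell contributes to $F$ a fixed number of products of two factors. The first is a bounded analytic function of the cell moments. Its $l$th derivative along unit masses is at most $C^{l+1}l!K^l$. The second is a quadratic form $\iint A\,T(z)\tilde T(z')\,dQ\,dQ$ over the cell. Its value and its first two derivatives along unit masses are at most $C/K$, $C$ and $CK_j$. The second derivative vanishes unless the two points share a cube of level $j$.

For $r\ge2$, it follows that $F^{(r)}(P)[1_{z_1},\ldots,1_{z_r}]$ vanishes unless all the points share a cell. In that case its absolute value is at most
$$C^rr!\,K^{r-2}\big(K+K_j\times\text{number of pairs sharing a cube of level }j\big). \tag{A1}$$
All $r$ points share a cell with probability at most $(M/K)^{r-1}$. They do so with a given pair in one cube of level $j$ with probability at most $(M/K)^{r-2}M/K_j$. Hence
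$$E\hat F_r^2\le\zeta^2C^rr!\,(K/n)^{r-2}.$$
Since $r\le CL^2$ and $K/n\le n^{-\epsilon}$, we obtain $\sum_{r\ge2}rE\hat F_r^2\le C\zeta^2$. With $U=\sum_{r\ge2}\hat F_r$, this gives the first two inequalities, because $E(\hat F_r-E_1\hat F_r)^2=(r/n)E\hat F_r^2$.

Finally, $E_1\{\phi(Z_1)(1_{Z_1}-P)\}=\nu$. Thus $nE_1\{\phi(Z_1)\hat F_r\}$ is the $(r-1)$th Hoeffding term, based on $Z_2,\ldots,Z_n$, for the functional $Q\mapsto F^{(1)}(Q)[\nu]$. The cell moments of $\nu$ are bounded, so the derivatives of this functional also satisfy (A1). Its value at $P$ is $\dot F$ and its first derivative is $\dot F'$. The last inequality follows. ∎

### Proof of (5)

The functions $\mu_P$ and $w_P$ are the projections of $\mu$ and $w$ on $\mathcal S_0$ in $L^2(\pi f)$. Let $w_j$ be the projection of $w$ on $\mathcal S_j$, so that $w_0=w_P$. These projections are bounded in supremum norm and reproduce Taylor polynomials. Therefore $|\mu-\mu_P|\le Ch^\alpha$ and $|w-w_j|\le Ch_j^\beta$, and
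$$\Theta(P)-\theta=-E\{\pi(w-w_0)(\mu-\mu_P)\}=O(h^{\alpha+\beta}).$$
The Lemma gives
$$E(\hat\Theta-\theta)^2\le\frac{\mathrm{var}(\phi_P)}n+C\Big(h^{2\alpha+2\beta}+\frac K{n^2}\Big), \tag{A2}$$
$$E\Big\{\hat\Theta-\theta-\frac1n\sum_i\phi(Z_i)\Big\}^2\le C\Big(h^{2\alpha+2\beta}+\frac K{n^2}\Big). \tag{A3}$$

Let $\phi_*=\mu+\delta w(y-\mu)$, whose variance is $V$. Then $\mathrm{var}(\phi_P)-V\le2\,\mathrm{cov}(\phi_P,\phi_P-\phi_*)$, and
$$\phi_P-\phi_*=(\mu_P-\mu)(1-\delta w)-(w-w_0)g_0 .$$
The mean of this difference is $O(h^{\alpha+\beta})$. Also $E\{(1-\delta w)\phi_P\mid X\}=(\pi-1)w_0(\mu-\mu_P)$. Further, $\partial g_0$ is $\delta$ times an element of $\mathcal S_0$, so it is orthogonal to every $w-w_j$. Consequently
$$\mathrm{var}(\phi_P)-V\le-2E\{(w-w_0)g_1\}+C(h^{2\alpha}+h^{2\beta}).$$

Write $w-w_0=\sum_{j=1}^J(w_j-w_{j-1})+(w-w_J)$. By (3),
$$|E\{(w_j-w_{j-1})g_1\}|\le Ch_j^\beta\|s_{j1}\|.$$
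For the last part, note that $E(g_0\phi_P\mid X)=\pi\{\sigma^2w+O(h^\alpha+h^\beta)\}$. Since $\gamma<\beta$, the function $\sigma^2w$ is within $Ch_J^\gamma$ of $\mathcal S_J$. Orthogonality then gives
$$|E\{(w-w_J)g_1\}|\le Ch_J^\beta(h_J^\gamma+h^\alpha+h^\beta).$$
Substitution in (A2) proves (5).

### Proof of (6)

Fix $j\le J$, write $s_r=s_{jr}(P)$, and put $\zeta=K_j^{1/2}/n$. Unless otherwise marked, $\Gamma$ and $N_r$ are evaluated at $P$.

*Sizes of the constants.* The choice of $K$ gives $h^{2\alpha},h^{2\beta}\le K/n$ and $h^{\alpha+\beta}\le K^{1/2}/n$. We also have
$$K_j^{1/2}h_j^{2\beta}\le CK^{3/2}/n. \tag{A4}$$
Indeed, (A4) holds for $j=0$, and its left side is nonincreasing in $j$ if $\beta\ge d/4$. If $\beta<d/4$, then $K_j\le C\max\{K,(n/K)^{d/(\beta+\gamma)}\}$, and it suffices to check the second of these values. With $K/n=n^{-x}$, the requirement is $x(d-4\beta)/(\beta+\gamma)\le1-3x$. This is equivalent to $x\le1-\rho_*$, which holds.

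From (3) we have $\|s_0\|\le Ch^\alpha$ and $\|s_r\|\le C$ for $r\le R+1$. Together these facts give
$$\|s_0\|\le\kappa_0,\qquad n^{-1/2}\le\kappa_0/L_*,\qquad \zeta\le C\kappa_0\kappa_1/L_*^2,\qquad\kappa_R\ge1. \tag{A5}$$
In particular $\|s_r\|\le N_r$ and $1\le N_r/\kappa_r\le n$. Put
$$q_r=N_r/N_{r-1},\qquad \bar q=K^{1/2}+\sum_{r=1}^Rq_r.$$
Since $\kappa_R\ge1$, we have $q_{R+1}\le CK^{1/2}$.

*The derivative at the true law.* By construction, the derivative of $s_{jr}$ in the direction $\phi_PP$ is $s_{r+1}$. By induction, $g_r$ is unchanged when $Q$ is multiplied by a constant, so the derivative in the direction $P$ is $s_r$. Hence
$$\dot s_r=s_{r+1}-\Theta(P)s_r,\qquad\|\dot s_r\|\le C\bar qN_r\qquad(0\le r\le R). \tag{A6}$$

For $r\ge1$ let $v_r=\Gamma_{r-1,r}/(N_{r-1}N_r)$ and $\omega_r=\Gamma_{rr}/N_r^2$, and set $\omega_0=0$. By the Cauchy–Schwarz inequality, $v_r^2\le\omega_r\le1$. From (A6),
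$$(\log N_r)^{\displaystyle\cdot}=\omega_rv_{r+1}q_{r+1}+O(1),\qquad
\frac{\dot\Gamma_{r-1,r}}{N_{r-1}N_r}\ge\omega_rq_r-q_{r+1}-C .$$
It follows that
$$\dot v_r\ge q_r(\omega_r-\omega_{r-1}v_r^2)-2q_{r+1}-C .$$

Near the true $\Gamma$ we have $\psi_r=\ell v_r$, where $\ell=2-(\kappa_{r-1}/N_{r-1})^{1/L}\in[1,2]$. The derivative $\ell'$ of $\ell$ with respect to $\log N_{r-1}$ lies in $[1/(3L),1]$, because $N_{r-1}/\kappa_{r-1}\le n$. Since $\omega_r-\omega_{r-1}v_r^2\ge0$ and $\ell\ge\ell'$,
$$\dot\psi_r\ge q_r\{\ell(\omega_r-\omega_{r-1}v_r^2)+\ell'\omega_{r-1}v_r^2\}-4q_{r+1}-C\ge\frac{q_r\omega_r}{3L}-4q_{r+1}-C .$$
Also $q_r(1-\omega_r)\le\kappa_r^2/(N_rN_{r-1})\le K^{1/2}$. Summing with the weights $(24L)^r$ gives
$$\sum_{r=1}^R(24L)^r\dot\psi_r\ge4\sum_{r=1}^Rq_r-CL^RK^{1/2}. \tag{A7}$$

*The effect of estimation.* We show that, for $\psi$ equal to any of the $\psi_r$,
$$\big|nE\{\phi(Z_1)\psi(\hat\Gamma)\}-\dot\psi\big|\le C\bar q/L_*. \tag{A8}$$

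For fixed $e\in\mathcal S_j$, consider the functional (3). Its derivative along $1_z$, and its mixed derivative along $1_z$ and $\nu$, are at most $C\{|e(x)|+K\int_{\text{cell of }x}|e|\}$ in absolute value. Their $L^2(P)$ norms are thus at most $C\|e\|$. For a coordinate $(r,l)$ of $\Gamma$, write $N_{rl}=\max(N_r,N_l)$. The product rule and (A6) give
$$E\Gamma_{rl}'(Z)^2\le CN_{rl}^2,\qquad E\dot\Gamma_{rl}'(Z)^2\le C\bar q^2N_{rl}^2. \tag{A9}$$

For $\Xi,u\in\mathbb R^{2R}$, put $|u|_\Xi=\sum|u_{rl}|/\{N_r(\Xi)N_l(\Xi)\}$. The first two derivatives of $\log N_r$ with respect to $\Xi_{rr}$ are $O(N_r^{-2})$ and $O(N_r^{-4})$, and $\chi'$ has compact support. Hence, for all $\Xi$,
$$|\psi(\Xi)|\le C,\qquad|\nabla\psi(\Xi)u|\le C|u|_\Xi,\qquad|\nabla^2\psi(\Xi)[u,\tilde u]|\le C|u|_\Xi|\tilde u|_\Xi .$$
If $|u|_\Xi\le1/2$, moving from $\Xi$ to $\Xi+u$ changes each $N_r^2$ by a factor between $1/2$ and $3/2$. Using Taylor's theorem in that case, and the first two bounds otherwise, we get
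$$|\psi(\Xi+u)-\psi(\Xi)-\nabla\psi(\Xi)u|\le C|u|_\Xi^2\qquad\text{for all }\Xi,u.$$
Put $\Gamma^\circ=E_1\hat\Gamma$ and $W=nE_1\{\phi(Z_1)\hat\Gamma\}$. As $\phi$ is bounded with mean zero, the left side of (A8) is at most
$$E\big|\{\nabla\psi(\Gamma^\circ)-\nabla\psi(\Gamma)\}\dot\Gamma\big|+CE|W-\dot\Gamma|_{\Gamma^\circ}+CnE|\hat\Gamma-\Gamma^\circ|_{\Gamma^\circ}^2. \tag{A10}$$

By the Lemma and (A9), $E(\Gamma^\circ_{rl}-\Gamma_{rl})^2\le C(N_{rl}^2/n+\zeta^2)$. Since $(0,0)$ is not a coordinate, (A5) yields
$$E|\Gamma^\circ-\Gamma|_\Gamma^2\le C/L_*^2,\qquad E(\Gamma_{rr}^\circ-\Gamma_{rr})^2\le CN_r^2\kappa_r^2/L_*^2 .$$
Let $N_r^\circ=N_r(\Gamma^\circ)$ and $\vartheta_r=N_r/N_r^\circ\le N_r/\kappa_r$. The event $\vartheta_r^2>2$ forces $|\Gamma^\circ_{rr}-\Gamma_{rr}|>N_r^2/2$, so it has probability at most $C\kappa_r^2/(L_*N_r)^2$. Thus $E(\vartheta_r^2;\vartheta_r^2>2)\le C/L_*^2$, and $E\vartheta_r^2\le C$. Bounding the remaining factor below by $\kappa_0$, we obtain
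$$E(N_r^\circ N_l^\circ)^{-2}\le C(\kappa_0N_{rl})^{-2},\qquad\text{while always}\quad N_r^\circ N_l^\circ\ge\kappa_0\kappa_1. \tag{A11}$$

We now bound the three terms of (A10). For the first, (A6) gives $|\dot\Gamma|_\Gamma\le C\bar q$. On the event $|\Gamma^\circ-\Gamma|_\Gamma\le1/2$, the integrand is at most $C\bar q|\Gamma^\circ-\Gamma|_\Gamma$. On the complement, which has probability at most $C/L_*^2$, it is at most $C\bar q(1+\sum_r\vartheta_r^2)$. The first term is therefore at most $C\bar q/L_*$.

For the second, the Lemma and (A9) give $E(W_{rl}-\dot\Gamma_{rl})^2\le C(\bar q^2N_{rl}^2/n+\zeta^2)$. By the Cauchy–Schwarz inequality, (A11) and (A5), this term is at most
$$C\Big(\frac{\bar q}{n^{1/2}\kappa_0}+\frac\zeta{\kappa_0\kappa_1}\Big)\le\frac{C\bar q}{L_*}.$$

For the third, split $\hat\Gamma_{rl}-\Gamma_{rl}^\circ$ into $n^{-1}\{\Gamma'_{rl}(Z_1)-E\Gamma'_{rl}\}$ and a remainder. The first part is independent of $\Gamma^\circ$, and the remainder has second moment at most $C\zeta^2/n$. By (A9) and (A11), this term is at most
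$$C\Big(\frac1{n\kappa_0^2}+\frac{\zeta^2}{\kappa_0^2\kappa_1^2}\Big)\le\frac C{L_*^2}.$$
This proves (A8).

*Conclusion.* Since $L^R/L_*\to0$, (A7) and (A8) give
$$nE\{\phi(Z_1)S_j\}\ge q_1-CL^RK^{1/2}\ge\|s_{j1}\|/\kappa_0-CL^RK^{1/2}.$$
By symmetry, the left side of (6) equals $n^2E\{\phi(Z_1)\hat\Psi\}$. Multiplying the last display by $LL_*K^{1/2}$ and summing over $j$ proves (6).

### Proof of the upper bounds in (7) and (8)

For (7), take $J=0$ in (5). With the stated $K$, every term is $O(K)$.

For (8), expand the square and use (A3) and (4). This gives
$$n^2E(\tilde\theta-\theta)^2\le n^2E(\hat\Theta-\theta)^2-2n^2E\{\phi(Z_1)\hat\Psi\}+CKL^{4R+6}.$$
With the choices of §3, all terms of (5) other than the sum are $O(K)$. By (6), the sum is cancelled as soon as $2L$ exceeds the constant in (5).

### Proof of the lower bound in (8)

We use mixtures of local perturbations, as in Robins et al. (2009), together with a weighted van Trees argument (Gill & Levit, 1995). The estimator may be assumed nonrandomised, with values in $[-1,1]$.

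*An information inequality.* Let $V_t=1-t^2$, and give $t$ the prior density $\lambda\propto\cos^2(2\pi t)$ on $[-1/4,1/4]$. Let the data have a positive density $m_t$ that is smooth in $t$, with Fisher information $I_t$. Put $T=\partial_t(V_t\lambda m_t)/(n\lambda m_t)$. Integration by parts gives $E\{(\hat\theta-t)T\}=E(V_t)/n$, and $n^2ET^2\le E(V_t^2I_t)+C$. From $E(\hat\theta-t-T)^2\ge0$ we obtain
$$n^2E(\hat\theta-t)^2\ge nE(V_t)-E\{V_t^2(I_t-n/V_t)\}-C. \tag{A12}$$

*The submodel.* Let $X$ be uniform. Fix a smooth nonzero function $u_0$, supported inside the unit cube, with $|u_0|\le1$ and odd under $x_1\mapsto1-x_1$. Put $\tau=\int u_0^2$. Let $u_k$ be its rescaled copy on the $k$th of $K=h^{-d}$ cells, and let $u=\sum_k\xi_ku_k$, where the $\xi_k$ are independent uniform signs.

On $y=-1,0,1$, and for $|t|\le1/2$, define
$$p_t=\tfrac14\big((1-t)^2,\ 2(1-t^2),\ (1+t)^2\big),\qquad\eta_1=(-\tfrac12,0,\tfrac12),\qquad\eta_2=(\tfrac12,-1,\tfrac12).$$
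The law $p_t$ has mean $t$, variance $V_t/2$ and score $2(y-t)/V_t$. Let $\pi=(1+bu)/2$. Given $X$, let $Y$ have law $p_t+\bar u(a\eta_1+c\eta_2)$, where $\bar u=u/(1+bu)$. Then
$$\mu=t+a\bar u,\qquad\sigma^2=V_t/2+(c-2ta)\bar u-a^2\bar u^2 .$$
For a small fixed $\epsilon>0$, this law belongs to $\mathcal P$ whenever $|a|\le\epsilon h^\alpha$, $0\le b\le\epsilon h^\beta$ and $0\le c\le\epsilon h^\gamma$. Expansion in $b$ gives
$$\theta=t-\Delta,\quad\Delta=ab\tau\{1+O(b)\},\qquad V=V_t-\tau(a^2+4bc)+O(|a|b+b^2). \tag{A13}$$
Here $\Delta=-a\int\bar u$ depends on neither $t$ nor the signs.

*Information in the mixture.* Put $e=|a|+b+c$, and suppose $ne^2\le K$. We claim that the mixture over the signs has information
$$n/V_t\le I_t\le n/V_t+Cn^2e^4/K. \tag{A14}$$

Let $E_0$ refer to the law with $a=b=c=0$. Relative to that law, an observation in cell $k$ has density $1+\xi_kH$, where
$$H=u_k(x)\{b(2\delta-1)+\delta(a\eta_1+c\eta_2)(y)/p_t(y)\},\qquad|H|+|\partial_tH|\le Ce .$$
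Condition on the cell labels of the observations, whose distribution is free of the parameters. The cells are then independent. A cell with $n_k$ observations has likelihood ratio
$$\Lambda=\tfrac12\prod_i(1+H_i)+\tfrac12\prod_i(1-H_i)=\sum_{|S|\ \rm even}\ \prod_{i\in S}H_i .$$
By the inequality of arithmetic and geometric means, $\Lambda\ge\exp(-Cn_ke^2)$.

Under $E_0$, the variables $u_k(X_i)$ are independent, centred and independent of all the $(\delta_i,Y_i)$. Given the latter, $\Lambda$ has mean 1 and $\partial_t\Lambda$ has mean 0. The information in the cell is therefore
$$n_k/V_t+E_0\{(\partial_t\Lambda)^2/\Lambda\}.$$
Terms of $\partial_t\Lambda$ indexed by different sets $S$ are orthogonal. Hence the second summand is at most
$$\exp(Cn_ke^2)\sum_{r\ge2}\binom{n_k}r r^2(Ce)^{2r}\le Cn_k(n_k-1)e^4\exp(Cn_ke^2).$$
Since $n_k$ is binomial and $ne^2\le K$,
$$E\{n_k(n_k-1)\exp(Cn_ke^2)\}\le Cn^2/K^2. \tag{A15}$$
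Summation over the cells proves (A14).

*Three choices with $ab=0$.* In this case $\theta=t$, and (A12)–(A14) give
$$D_n\ge\tau n(a^2+4bc)-C(nb^2+n^2e^4/K+1).$$
In each row below, take $K$ between the stated value and $2^d$ times that value. The last row is used only when $\beta<d/4$.

| $K$ | $a$ | $b$ | $c$ | resulting order |
|---|---|---|---|---|
| $n^{d/(2\alpha+d)}$ | $\epsilon h^\alpha$ | $0$ | $0$ | $n^{d/(2\alpha+d)}$ |
| $n^{d/(2\beta+d)}$ | $0$ | $\epsilon^2h^\beta$ | $\epsilon h^\beta$ | $n^{d/(2\beta+d)}$ |
| $n^{d/(d+3\gamma-\beta)}$ | $0$ | $\epsilon^2h^\beta$ | $\epsilon h^\gamma$ | $n^{1-(\beta+\gamma)/(d+3\gamma-\beta)}$ |

The condition $ne^2\le K$ holds in all three rows, in the last because $\gamma<\beta$. The positive term is of the stated order times $\epsilon^2$ in the first row, and times $\epsilon^3$ in the other two. The terms $nb^2$ and $n^2e^4/K$ are at most $C\epsilon^4$ times that order. A small $\epsilon$ therefore gives the three bounds.

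*The remaining exponent.* The exponent $2d/(2\alpha+2\beta+d)$ exceeds those of the first two rows only if $|\alpha-\beta|<d/2$, which we now assume. Take
$$K\asymp n^{2d/(2\alpha+2\beta+d)},\qquad a=\pm\epsilon h^\alpha,\qquad b=\epsilon h^\beta,\qquad c=0,$$
and write $\Delta$ for the positive value in (A13). Then $ne^2=o(K)$ and $n^2\Delta^2\asymp\epsilon^4K$. Let $m_\pm$ be the two mixture densities with $t=\theta\pm\Delta$, so that the mean is $\theta$ under both.

We first show that $m_+$ and $m_-$ overlap. For a common $t$, write $H=H_b\pm H_a$. The two parts are orthogonal under $E_0$, with second moments $B_0\le Cb^2$ and $A_0\le Ca^2$ within a cell. Thus
$$E_0(\Lambda_+-\Lambda_-)^2=2\sum_{r\ \rm even}\binom{n_k}r\{(B_0+A_0)^r-(B_0-A_0)^r\}\le Cn_k(n_k-1)a^2b^2\exp(Cn_ke^2),$$
since the term in braces is at most $2rA_0B_0(A_0+B_0)^{r-2}$. By the lower bound on $\Lambda$ and (A15), the squared Hellinger distance between the two mixtures is at most $Cn^2a^2b^2/K\le C\epsilon^4$. By (A14), moving $t$ by $\Delta$ adds $O(n^{1/2}\Delta)=o(1)$ to the distance. Hence $\int\min(m_+,m_-)\ge1/2$ for small $\epsilon$.

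Let $l_\pm$ be the scores of $m_\pm$ for $\theta$, and $I_\pm$ their informations. By the missing information identity (Louis, 1982), the information in $(m_++m_-)/2$ is
$$I_\theta=\frac{I_++I_-}2-\frac12\int\frac{m_+m_-}{m_++m_-}(l_+-l_-)^2 .$$
From (A14), $I_\pm=n/V_\theta+o(K)$. Its proof also shows that $l_\pm=l_0(\theta\pm\Delta)+r_\pm$, where $l_0(t)=2\sum_i\delta_i(Y_i-t)/V_t$ and $\int r_\pm^2m_\pm=o(K)$.

Direct differentiation gives $l_0'(t)\le-\frac12\sum_i\delta_i$. Therefore $|l_0(\theta+\Delta)-l_0(\theta-\Delta)|\ge n\Delta/3$ with probability tending to one under both laws. Since $m_+m_-/(m_++m_-)\ge\frac12\min(m_+,m_-)$, we conclude that
$$I_\theta\le n/V_\theta-C^{-1}n^2\Delta^2+o(K).$$
By (A13), $n|V-V_\theta|=o(K)$. Applying (A12) with parameter $\theta$ gives $D_n\ge C^{-1}K$, which completes the proof.

### Proof of the lower bound in (7)

Since $D_n^{\rm lin}\ge D_n$, only the exponent $d/(\beta+\gamma+d)$ remains. Keep $X$, $u$ and $\pi=(1+bu)/2$ as above, with
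$$K\asymp n^{d/(\beta+\gamma+d)},\qquad b=\epsilon^2h^\beta,\qquad c=\epsilon h^\gamma.$$
Given $X$, let $Y\in\{-1,0,1\}$ have mean $t$ and variance $1/2+cu$. Let $t=\pm1/4$ with equal probabilities, independently of the signs. These laws belong to $\mathcal P$, and $V=1-2\tau bc+O(b^2)$.

Let $\bar\xi_k$ be the conditional mean of $\xi_k$ given all the $(X_i,\delta_i)$. For $X_i$ in cell $k$, put $\bar\sigma_i^2=1/2+c\bar\xi_ku_k(X_i)$. Given the $(X_i,\delta_i)$ and the random numbers, the average squared error of a linear estimator is at least
$$\frac1{16}\Big(\sum_i\delta_iW_i-1\Big)^2+\sum_i\delta_iW_i^2\bar\sigma_i^2\ \ge\ \Big(16+\sum_i\delta_i/\bar\sigma_i^2\Big)^{-1},$$
by the Cauchy–Schwarz inequality.

Now $1/\bar\sigma_i^2\le2-4c\bar\xi_ku_k(X_i)+Cc^2\bar\xi_k^2$, and $E\sum_i\delta_i\bar\xi_ku_k(X_i)=nb\tau/2$. Given the covariates, $E\bar\xi_k^2$ is at most the squared Hellinger distance between the two possible laws of the indicators in cell $k$, and hence at most $Cn_kb^2$. As $K\le n$, it follows that
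$$E\sum_i\delta_i/\bar\sigma_i^2\le n-2\tau nbc+Cn^2b^2c^2/K .$$
Jensen's inequality and the bound $1/(n+x)\ge1/n-x/n^2$ now give
$$D_n^{\rm lin}\ge4\tau nbc-C\{nb^2+(nbc)^2/K+1\}.$$
Here $nbc\asymp\epsilon^3K$ and $nb^2\le C\epsilon^4K$. For small $\epsilon$, the right side is at least $C^{-1}K$. ∎

## References

Aerts, M., Claeskens, G., Hens, N. & Molenberghs, G. (2002). Local multiple imputation. *Biometrika* **89**, 375–88.

Armstrong, T.B. & Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* **89**, 1141–77.

Carroll, R.J. (1982). Adapting for heteroscedasticity in linear models. *Ann. Statist.* **10**, 1224–33.

Cheng, P.E. (1994). Nonparametric estimation of mean functionals with data missing at random. *J. Am. Statist. Assoc.* **89**, 81–7.

Dalalyan, A.S., Golubev, G.K. & Tsybakov, A.B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34**, 169–201.

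Gill, R.D. & Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Golubev, G. & Härdle, W. (2000). Second order minimax estimation in partial linear models. *Math. Meth. Statist.* **9**, 160–75.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* **66**, 315–31.

Hodges, J.L. & Lehmann, E.L. (1970). Deficiency. *Ann. Math. Statist.* **41**, 783–801.

Ichimura, H. & Linton, O. (2005). Asymptotic expansions for some semiparametric program evaluation estimators. In *Identification and Inference for Econometric Models*, pp. 149–70. Cambridge University Press.

Kelley, A. & Wager, S. (2026). Higher order asymptotics of regression adjustment estimators for causal inference. arXiv:2610.32023.

Liu, L., Mukherjee, R., Newey, W.K. & Robins, J.M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

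Louis, T.A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Statist. Soc.* B **44**, 226–33.

Newey, W.K. & Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–21.

Rothe, C. & Firpo, S. (2019). Properties of doubly robust estimators when nuisance functions are estimated nonparametrically. *Economet. Theory* **35**, 1048–87.

Sudijono, T., Dobriban, E. & Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Villani, C. (2009). Hypocoercivity. *Mem. Am. Math. Soc.* **202**, no. 950.
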